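# Limits of binary decision rules for multistage inventory control

Claude

*Autonomous unpublished manuscript*

**Abstract** Bertsimas and Georghiou proposed binary decision rules that are linear in halfspace indicators, gave a scalable conservative reformulation, and tested it on a robust inventory problem with discrete lots. We ask how well such rules can perform on that problem when the basis functions are chosen freely. Suppose that $N$ unit lots are available in each of $T$ periods and that demands lie in a fixed interval $[l,u]\subseteq[0,N]$. The optimal worst-case average inventory is at most 1. We prove that the best value of the scalable reformulation is $T^{1/m}$, up to a logarithmic factor, where $m=2+\lfloor\min\{l,N-u\}/(u-l)\rfloor$. For rules $\mathbf 1(\varphi\le0)$ with continuous $\varphi$, which include the same authors' piecewise linear rules with any number of pieces, the best value is $\Theta(\sqrt T)$ if every scenario is counted. If ties are ignored, every rule with a bounded number of linear tests per decision still loses a power of $T$. Polylogarithmic inventory requires $\Omega(\log T/\log\log T)$ tests per decision, and $O(\log T)$ tests suffice when $0<l<u<N$.

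**Keywords** Adaptive optimization · Binary decision rules · Lower bounds · Inventory control

**Mathematics Subject Classification** 90C11 · 90C17 · 90B05

## 1 Introduction

This paper bounds the suboptimality of binary decision rules on the inventory problem used to evaluate them in [6, Sect. 5.1]. In its basic form, the problem is as follows. In period $t=1,\dots,T$ a demand $\xi_t\in[l_t,u_t]$ is observed, where $0\le l_t<u_t\le N$, and up to $N$ lots of unit size are then ordered. With $\Xi=\prod_t[l_t,u_t]$ and $\xi^t=(\xi_1,\dots,\xi_t)$, we wish to solve

$$
\begin{array}{ll}
\text{minimize} & \bar I=\displaystyle\sup_{\xi\in\Xi}\frac1T\sum_{t=1}^T I_t(\xi)\\[2mm]
\text{subject to} & y_{n,t}(\xi^t)\in\{0,1\},\qquad I_t(\xi)=\displaystyle\sum_{s=1}^t\Big(\sum_{n=1}^N y_{n,s}(\xi^s)-\xi_s\Big)\ge0\qquad\forall n,t,\ \forall\xi\in\Xi .
\end{array}\tag{1.1}
$$

Its optimal value is at most 1. The value of a restricted class of policies therefore measures the factor lost by the restriction. Ordering costs and pre-orders are restored in Sect. 5.

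For real-valued decisions, the quality of affine rules [2] is well studied. They are optimal for a class of one-dimensional multistage problems [8], and they can lose a polynomial factor in two-stage problems [7]. For binary decisions, Bertsimas and Georghiou proposed two structures. The *linear rules* of [6] are the binary-valued functions

$$y(\xi)=Y_0+\sum_i Y_i\,\mathbf 1(\alpha_i^\top\xi\ge\beta_i),\qquad Y_i\in\mathbb Z. \tag{1.2}$$

Their exact reformulation can have exponential size. A *scalable reformulation*, based on the liftings of [10], accepts arbitrary directions $\alpha_i$ but is conservative. The second structure [5], reported to be near-optimal but expensive, is

$$y(\xi)=\mathbf 1\Big(\max_{i\le P}\overline a_i(\xi)-\max_{i\le P}\underline a_i(\xi)\le0\Big), \tag{1.3}$$

with affine functions $\overline a_i,\underline a_i$. Other approaches partition the uncertainty set [3,4,16] or apply rules only to state variables [9].

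The closest earlier limitation is due to Thomä, Schiffer and Wiesemann [17]. They prove that, in robust problems, the outer approximation of [10] makes continuous piecewise affine rules no better than affine ones. We use their reduction to affine policies as one step. It gives no bound for (1.1) by itself, since the affine policy $y_{n,t}=\xi_t/N$ holds no inventory. We know of no published bound on how the loss of (1.2) or (1.3) grows with $T$ when the hyperplanes are chosen freely.

Throughout, $N$, $w>0$ and $\kappa\ge0$ are constants such that

$$\sum_t(u_t-l_t)\ge wT,\qquad \min\Big\{\sum_t l_t,\ \sum_t(N-u_t)\Big\}\le\kappa T,\qquad\text{and we put}\quad m=2+\Big\lfloor\frac\kappa w\Big\rfloor. \tag{1.4}$$

An instance is *stationary* if $[l_t,u_t]=[l,u]$ for all $t$. In that case we always take $w=u-l$ and $\kappa=\min\{l,N-u\}$. Our contributions are the following; Table 1 collects them.

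1. The scalable reformulation has value $\Omega(T^{1/m})$ for all directions and breakpoints. For stationary instances, $O(T)$ basis functions attain this exponent. The exact reformulation, with $O(T^2)$ basis functions, has value at most 1.
2. If $u_t-l_t\ge w$ for all $t$, the best rule (1.3) has value $\Theta(\sqrt T)$, however large $P$ is. This result depends on scenarios in which ties occur.
3. Even if ties are ignored, a policy whose decisions are arbitrary Boolean functions of $p$ linear tests loses a power of $T$ for each fixed $p$. For stationary instances with $\kappa>0$, we determine the number of tests needed for a polylogarithmic loss up to a factor $O(\log\log T)$.

**Table 1** Bounds on the best value of $\max\{1,\bar I\}$ for stationary instances

| Class of rules | Lower bound | Upper bound |
|---|---|---|
| (1.2), exact reformulation | $1$ | $1$ |
| (1.2), coordinate directions | $\Omega(T)$ | $O(T)$ |
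| (1.2), scalable reformulation, any directions | $\Omega(T^{1/m})$ | $O(T^{1/m}\log T)$; $O(\sqrt T)$ if $m=2$ |
| (1.3), any $P$ | $\Omega(\sqrt T)$ | $O(\sqrt T)$ |
| One test, ties ignored | $\Omega(T^{1/m})$ | $O(T^{1/m}\log T)$; $O(\sqrt T)$ if $m=2$ |
| $p$ tests, ties ignored | $\Omega(p^{-3}T^{1/(2+2pN/w)})$ | $O(\log^2T)$ for some $p=O(\log T)$, if $\kappa>0$ |

Our constructions borrow hierarchical merging from the dynamization of data structures [1], with the work spread over time as in [15]. Our count across time scales is analogous to the lower bounds in that area [1,14]; see also [13]. Those bounds concern collections of subsets. The main task here is to show that arbitrary real hyperplanes, combined by arbitrary Boolean functions, are subject to a similar trade-off.

Section 2 treats rules of unrestricted size, Sect. 3 the scalable reformulation, and Sect. 4 rules with few tests. Section 5 returns to the benchmark of [6]. The longest proof is in the Appendix.

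**Notation** We write $S_t=\sum_{s\le t}\xi_s$ and $F_t=\sum_{s\le t}\sum_n y_{n,s}$, so that $I_t=F_t-S_t$. Given a length $L$, *block* $b$ consists of the periods in $((b-1)L,bL]$, and $W_b$ is the sum of $u_t-l_t$ over the block. A nonconstant affine function, or the hyperplane it defines, is *born* in the last period on whose demand it depends. Implied constants depend only on $N,w,\kappa$, and on $l,u$ in the stationary case.

## 2 Binary decision rules of unrestricted size

### 2.1 The best linear rule

**Proposition 1** *Problem (1.1) has a feasible policy of the form (1.2), with $O(T^2)$ basis functions, for which $\bar I\le1$.*

*Proof* Set
$$y_{n,t}=\sum_{0\le i<NT,\ i\equiv n\ (\mathrm{mod}\ N)}\big[\mathbf 1(S_{t-1}\le i)-\mathbf 1(S_t\le i)\big].$$
This counts the integers congruent to $n$ in $[S_{t-1},S_t)$. It is binary because $\xi_t\le N$. Moreover $F_t=\lceil S_t\rceil$, so $0\le I_t\le1$.

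In [6], hyperplanes must cut the interior of $\Xi$. This can be arranged by replacing $\mathbf 1(S_t\le i)$ with $0$ whenever $t\ge1$ and $i=\min_\Xi S_t$. The modified policy at $\xi$ equals the original policy at arbitrarily close scenarios: raise $\xi_1$ slightly, and lower by the same amount the first demand, if any, that exceeds its lower bound. (No change is needed if $\xi_1>l_1$.) The bounds therefore persist. □

### 2.2 Closed rules

Call a decision *closed* if the set on which it equals 1 is closed. Every rule $\mathbf 1(\varphi\le0)$ with continuous $\varphi$ is closed, and so is every rule (1.3).

**Proposition 2** *Problem (1.1) has a feasible policy with $\bar I\le\sqrt{2NT}+N$ in which each decision is constant or the indicator of a closed halfspace.*

*Proof* Let $L=\lceil\sqrt{T/(2N)}\,\rceil$, and let $B_b$ be the total demand in block $b$. Order every lot in block 1. Number the lots of block $b+1$ chronologically, and order lot $i$ if and only if $B_b\ge i-1$ and $\max_\Xi B_b>i-1$. Since $B_b\le NL$, the quantity $\psi_s(B_b)$ ordered in the first $s$ periods of block $b+1$ satisfies

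$$(s/L)B_b\le\psi_s(B_b)\le B_b+1. \tag{2.1}$$

The inventory at that time is thus at most $NL+b$, and at least
$$NL+(s/L)B_b-B_b-Ns=(1-s/L)(NL-B_b)\ge0 .$$
Averaging over time gives $\bar I\le NL+T/(2L)\le\sqrt{2NT}+N$. □

No closed rule improves on this order of growth. The proof uses an intermediate value argument of the kind behind Lamport's Buridan principle [12].

**Theorem 1** *Suppose that $u_t-l_t\ge w$ for all $t$. Every feasible policy of closed decisions has $\bar I\ge(\tfrac38-o(1))\sqrt{wT}$.*

*Proof* Let $L=\lceil\sqrt{T/w}\,\rceil$ and $K=\lfloor T/L\rfloor$, so that $K\le wL$. We build a scenario $x$ block by block. In block $b\le K$ we set $x_t=l_t+z_b(u_t-l_t)$, choosing $z_b\in[0,1]$ after the earlier blocks have been fixed.

If no decision in the block depends on $z_b$, take $z_b=0$. The same orders are feasible for $z_b=1$, so the inventory after $s$ periods of the block is at least $ws$. The block contributes at least $wL^2/2$ to $\sum_tI_t(x)$.

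Otherwise, *mark* the block and one decision in it that depends on $z_b$. The values of $z_b$ for which this decision equals 1 form a nonempty, closed, proper subset of $[0,1]$. Choose $z_b$ in this subset and in the closure of its complement.

Complete $x$ arbitrarily after block $K$. Now visit the marked blocks from last to first, and perturb each $z_b$ so that its marked decision becomes 0. This is possible because the earlier blocks are still unchanged and the decision ignores later ones. Zero sets are relatively open, so the perturbation can be made small enough that every decision currently equal to 0 remains 0.

We obtain scenarios arbitrarily close to $x$ in which every marked decision has dropped from 1 to 0 and no decision has risen. These scenarios are feasible. Hence $I_t(x)$ is at least the number of marked decisions taken by period $t$. If $d$ blocks are marked, then
$$T\bar I\ge\frac L2\big[d(d-1)+(K-d)wL\big]\ge\frac L2\big[d^2-dK+K^2-K\big]\ge\frac L2\Big(\frac34K^2-K\Big),$$
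and the claim follows. □

*Remark 1* Ties can be replaced by a numerical tolerance. Take any non-anticipative policy, and let an adversary evaluate each decision at its own $\delta$-perturbation of the history, for some $\delta>0$. Choose each marked $z_b$ as a point near which the marked decision takes both values. The adversary can then set all marked decisions to 0, or all to 1, and evaluate the others exactly. Feasibility in the first case gives the bound of Theorem 1 in the second.

## 3 Scalable binary decision rules

### 3.1 Structure of the scalable reformulation

The reformulation in [6, (2.32)–(2.35)] introduces an auxiliary parameter for each direction. After scaling, a *direction* is an affine map $z_j$ from $\Xi$ onto $[0,1]$. A decision in period $t$ has the form $\text{const}+\sum_jf_j(z_j)$. The sum is over directions born by period $t$, and each $f_j$ is an integer combination of indicators $\mathbf 1(z\ge\beta)$ with $0<\beta<1$.

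The lifted uncertainty set is convexified separately for each direction. We describe the result as follows. A *relaxed scenario* consists of a point $\xi\in\Xi$ and, for each $j$, a probability measure $\mu_j$ on $[0,1]$ with mean $z_j(\xi)$. In a relaxed scenario, $f_j(z_j)$ is replaced by $\int f_j\,d\mu_j$. The resulting lifted points are dense in the outer approximation of [6]. The scalable reformulation thus requires $0\le y_{n,t}\le1$ and $I_t\ge0$ in all relaxed scenarios, and minimizes the supremum of the average inventory over them.

**Theorem 2** *Assume (1.4).*

*(i) For every choice of directions and breakpoints, the scalable reformulation has value $\Omega(T^{1/m})$.*

*(ii) Some choice with $O(T)$ breakpoints has value $O(\sqrt T)$. For stationary instances, some choice with $O(T)$ breakpoints has value $O(T^{1/m}\log T)$. In both policies, each decision is constant or the indicator of a single open or closed halfspace.*

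*Example 1* Let $N=3$. For demands in $[0,1]$ the best exponent is $1/2$. For demands in $[1,2]$ it is $1/3$, so the scalable reformulation then outperforms every rule (1.3) by a power of $T$. The guaranteed demand and the spare capacity allow earlier rounding errors to be cancelled.

### 3.2 The lower bound

Fix a feasible solution of value at most $D$, where $1\le D\le T$. At the centre of $\Xi$ we have $z_j=1/2$ for every $j$.

**Lemma 1** *Each decision depends on at most one direction.*

*Proof* For $0<\beta<1$, let $\mu^\beta$ put mass $1/(2\max\{\beta,1-\beta\})>1/2$ at $\beta$, and its remaining mass at the endpoint farther from $\beta$. This measure has mean $1/2$. If $f_j$ jumps at some point, then $\beta\mapsto\int f_j\,d\mu^\beta$ jumps there by more than $1/2$ in absolute value. The measures for different $j$ can be chosen independently. Two nonconstant $f_j$ would therefore make the decision vary by more than 1 over the relaxed scenarios at the centre. □

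In particular, the reformulation excludes rules that combine $S_{t-1}$ and $S_t$ as in Proposition 1.

A nonconstant decision is thus $f(z_j)$ with $f$ binary. If $f(1)\ne f(0)$, we call it a *use* of direction $j$, with sign $f(1)-f(0)$. Let $c_{t,j}$ be the sum of the signs of the uses of $j$ up to period $t$.

**Lemma 2** $\ \sum_t\#\{j:c_{t,j}\ne0\}\le8DT$.

*Proof* Let $\nu$ put mass $1/4$ at each endpoint of $[0,1]$ and spread mass $1/2$ uniformly. Let $\phi(z_j)$ be the sum of the decisions up to period $t$ that depend on $j$, so that $\phi(1)-\phi(0)=c_{t,j}$. Let $\lambda\le\phi$ be an affine function supporting the convex envelope of $\phi$ at $1/2$. Then $\lambda(1/2)$ is the infimum of $\int\phi\,d\mu$ over measures of mean $1/2$, and $\int\phi\,d\nu-\lambda(1/2)=\int(\phi-\lambda)\,d\nu\ge0$.

We claim that this integral is at least $1/8$ if $c_{t,j}\ne0$. If the slope of $\lambda$ is at most $1/2$ in absolute value, then $\phi-\lambda\ge1/2$ at one endpoint, which suffices. Otherwise $\lambda$ sweeps an interval of length at least $1/2$. Since $\phi$ is integer-valued, $\int_0^1(\phi-\lambda)\ge\int_0^1(\lceil\lambda\rceil-\lambda)\ge1/4$, which also suffices.

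The inventory is nonnegative for all choices of measures at the centre. With every $\mu_j=\nu$, it is therefore at least $\frac18\#\{j:c_{t,j}\neq0\}$. This is a single relaxed scenario, so we may sum over $t$. □

Next, as in [17], we pass to an affine policy. In the *chord scenario* at $\xi$, every $\mu_j$ is supported on $\{0,1\}$. Positive and negative uses of $j$ then take the values $z_j(\xi)$ and $1-z_j(\xi)$, and all other decisions are constant.

*Remark 2* Suppose that the directions are the scaled coordinates, as in the main experiments of [6]. The inventory in chord scenarios is nonnegative and affine, with slope $c_{t,s}-(u_s-l_s)$ in $z_s$. Its value at the centre is therefore at least
$$\tfrac12\Big(\sum_{s\le t}(u_s-l_s)-N\#\{s:c_{t,s}\ne0\}\Big).$$
Summing over $t$ and applying Lemma 2 gives $D=\Omega(T)$, for any number of breakpoints.

We will need a bound on the inventory at the ends of blocks.

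**Lemma 3** *Suppose that $0\le I_t\le I_{t-1}+N$ and $\sum_tI_t\le DT$. For every integer $L$ with $D\le L\le T$, we have $\sum_{b\le T/L}I_{bL}\le2NT\sqrt{D/L}$.*

*Proof* With $h=\lceil\sqrt{DL}\,\rceil\le L$, we have $I_{bL}\le\frac1h\sum_{i=0}^{h-1}I_{bL-i}+N(h-1)/2$. Sum over $b$. □

List the uses of a direction chronologically. Call a use *cancelling* if it decreases the absolute value of the running sum of signs. If there are $n^+$ positive and $n^-$ negative uses, exactly $\min\{n^+,n^-\}$ are cancelling. A pair of opposite uses orders exactly one unit in every chord scenario. So the total number $R$ of cancelling uses satisfies $R\le F_T\le NT-R$ in these scenarios.

The maximal demand now gives $R\le\sum_t(N-u_t)$. The minimal demand and Lemma 3 with $L=T$ give $R\le\sum_tl_t+2N\sqrt{DT}$. Hence

$$R\le\kappa T+2N\sqrt{DT}. \tag{3.1}$$

We show that each time scale consumes almost $wT$ cancelling uses. Call $(\varepsilon,M,L)$ *admissible* if $1/\varepsilon$, $M$ and $L$ are integers with
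$$\varepsilon\le\tfrac12,\qquad L\ge M\ge D/\varepsilon^2,\qquad 2ML\le\varepsilon T .$$
Call block $b$ *early* if $(b+M)L\le T$. The early blocks cover all but at most $\varepsilon T$ periods, so

$$\sum_{b\text{ early}}W_b\ge(w-N\varepsilon)T. \tag{3.2}$$

Let $n_b$ be the number of cancelling uses, in blocks $b+1,\dots,b+M$, of directions born in block $b$. The following inequality is stated with a parameter $p$ for use in Sect. 4. In this section $p=1$.

$$\sum_{b\text{ early}}n_b\ge(w-34pN\varepsilon)T. \tag{3.3}$$

**Lemma 4** *Inequality (3.3) holds for every admissible triple.*

*Proof* Let $\xi^-$ be the minimal demand vector, and raise it to the upper bounds in an early block $b$. In the corresponding chord scenarios, $F_{bL}$ rises by at least $W_b-I_{bL}(\xi^-)$. Only directions born in block $b$ contribute to this change, so
$$\sum_{j\text{ born in }b}|c_{bL,j}|\ge W_b-I_{bL}(\xi^-).$$
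Call the block *persistent* if some $j$ born in it has $c_{t,j}\ne0$ throughout the next $M$ blocks. By Lemma 2, at most $8DT/(ML)\le8\varepsilon^2T/L$ blocks are persistent. In any other early block, every running sum returns to zero within $M$ blocks, so $n_b\ge W_b-I_{bL}(\xi^-)$. Using $W_b\le NL$, (3.2) and Lemma 3, we obtain
$$\sum_{b\text{ early}}n_b\ge(w-N\varepsilon-2N\varepsilon-8N\varepsilon^2)T. \qquad\square$$

**Lemma 5** *Suppose that each period contains at most $pN$ uses and that (3.3) holds for every admissible triple. For all integers $k\ge1$ and $1/\varepsilon\ge2$,*
$$D>\tfrac14\varepsilon^3T^{1/(k+1)}\qquad\text{or}\qquad R\ge k(w-35pN\varepsilon)T .$$

*Proof* Suppose that the first alternative fails. Put $M=\lceil D/\varepsilon^2\rceil$, $L_1=M$ and $L_{h+1}=2ML_h/\varepsilon$. Then $2M/\varepsilon\le T^{1/(k+1)}$, so $L_{k+1}\le T$. Thus $(\varepsilon,M,L_h)$ is admissible for $h=1,\dots,k$.

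Define the *age* of a use as its period minus the birth period of what it uses. For $L=L_h$, discard from each $n_b$ the uses in the first $\varepsilon L_h$ periods after block $b$. At most $pN\varepsilon T$ uses are discarded in total. The remaining ones number at least $(w-35pN\varepsilon)T$ and have ages in $(\varepsilon L_h,\varepsilon L_{h+1}]$. These $k$ intervals are disjoint. □

*Proof of Theorem 2(i)* Take $k=m-1$, so that $kw>\kappa$, and fix $\varepsilon$ with $k(w-35N\varepsilon)>\kappa$. If $D\le\frac14\varepsilon^3T^{1/m}$, then (3.1) gives $R\le\kappa T+2NT^{3/4}$. For large $T$ this contradicts Lemma 5. □

### 3.3 Matching policies

We first separate the design of the rules from their assignment to lots. We *request* rules according to a fixed timetable. Each requested rule is binary and depends only on the demands observed so far.

**Lemma 6** *Consider a stationary instance with $u<N$, and let $E\ge1$. Let $V(t)$ be the number of rules requested by period $t$. Suppose that a function $Q$, with $Q(0)=V(0)=0$, satisfies the following for all $s\le t$:*

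*(a) in every scenario, the rules requested by period $t$ sum to $Q(t)+S_t-lt+O(E)$;*

*(b) $Q(t)-Q(s)\le l(t-s)+O(E)$;*

*(c) $(V-Q)(t)-(V-Q)(s)\le(N-l)(t-s)+O(E)$.*

*Then a feasible policy made of requested rules and constants has $I_t=O(E)$ for all $t$. If (a) holds in all relaxed scenarios, and the rules take values in $[0,1]$ there, the conclusion also holds in all relaxed scenarios.*

*Proof* Add requests for the constant 1, numbering $U(t)=\max_{0\le s\le t}\lceil ls-Q(s)\rceil$ by period $t$. By (b), $U(t)+Q(t)=lt+O(E)$. The requests now sum to $S_t+O(E)$. By (c), any $s$ consecutive periods contain at most $Ns+O(E)$ of them.

Assign the requests to lots in order of arrival, and set unused lots to 0. The backlog is $O(E)$. The cumulative order is therefore within some $E'=O(E)$ of $S_t$.

Finally, order every lot in the first $t_0=\lceil E'/(N-u)\rceil$ periods, and run the schedule with a delay of $t_0$. The inventory is nonnegative during these periods. Afterwards it lies between $(N-u)t_0-E'\ge0$ and $Nt_0+E'$. □

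Let $v_0=0,v_1,v_2,\dots$ be the van der Corput sequence in base 3. Its first $3^h$ terms are the multiples of $3^{-h}$ in $[0,1)$. Its discrepancy bound and Koksma's inequality [11, Ch. 2] give, for $f$ of bounded variation,

$$\sum_{i<a}f(v_i)=a\int_0^1f+O\big(\operatorname{Var}(f)\log(a+2)\big). \tag{3.4}$$

*Proof of Theorem 2(ii)* The bounds (2.1) are affine in $B_b$, so they survive averaging over a measure with mean $B_b(\xi)$. The policy of Proposition 2 therefore has value $O(\sqrt T)$ in the scalable reformulation.

It remains to treat stationary instances with $k=\lfloor\kappa/w\rfloor\ge1$. Put $K=\lceil T^{1/m}\rceil$, where $m=k+2$. For each level $h=1,\dots,k+1$, divide time into consecutive intervals $J$ of length $K^h$. Define
$$z_J=\frac1{w|J|}\sum_{t\in J}(\xi_t-l),\qquad \theta_J(t)=\min\Big\{1,\frac{(t-\max J)^+}{|J|}\Big\}.$$
Let $\theta'_J$ be the function $\theta$ of the interval one level higher that contains $J$. At the top level, let $\theta'_J=0$. By period $t$, request
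$$\mathbf 1(z_J\ge v_i)\ \text{ for }1\le i\le a_J=\lfloor w|J|\theta_J(t)\rfloor,\qquad \mathbf 1(z_J<v_i)\ \text{ for }1\le i\le a'_J=\lfloor w|J|\theta'_J(t)\rfloor .$$
Nothing is requested for $J$ until $J$ has ended. The second family cancels the first while the parent interval takes over.

By (3.4), the rules for $J$ sum to
$$a'_J+w|J|(\theta_J-\theta'_J)z_J+O(\log T).$$
The error is zero when $\theta_J=\theta'_J$. Below the top level, only the children of the current and the preceding parent have $\theta_J\ne\theta'_J$. At the top level, at most $K$ intervals have ended. So $O(K)$ intervals contribute an error. These estimates are affine in $z_J$ and hence also hold in relaxed scenarios.

The quantity $|J|z_J$ is additive over children, so the linear terms telescope:
$$\sum_Jw|J|(\theta_J-\theta'_J)z_J=\sum_{J\text{ of level }1}w|J|\theta_Jz_J=S_t-lt+O(K).$$
Thus (a) holds with $Q=\sum_Ja'_J$ and $E=K\log T$.

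Over the periods in $(s,t]$, each level adds at most $w(t-s)+K$ to each of $\sum a_J$ and $\sum a'_J$. Indeed, only counters that are in progress at time $s$ can gain from rounding, and there are at most $K$ of each kind per level. Condition (b) follows from $kw\le l$. Condition (c) follows from $(k+1)w\le N-l$. Lemma 6 completes the proof. □

## 4 Binary decision rules with few linear tests

We now remove both the outer approximation and the role of ties. In a *$p$-test policy*, each decision in period $t$ has at most $p$ hyperplanes in the space of $\xi^t$. Off these hyperplanes, its value is an arbitrary function of the sides on which $\xi^t$ lies. Examples are (1.2) with at most $p$ nonzero coefficients $Y_i$, $i\ge1$, per decision, and (1.3) with $p=P^2$.

A scenario is *generic* if it lies on none of the policy's hyperplanes. In this section, feasibility and $\bar I$ refer to generic scenarios only.

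**Theorem 3** *Assume (1.4).*

*(i) Every feasible $1$-test policy has $\bar I=\Omega(T^{1/m})$.*

*(ii) There is $c=c(N,w)>0$ such that, for all $p\ge1$, every feasible $p$-test policy has*
$$\max\{1,\bar I\}\ge c\,p^{-3}\,T^{1/(2+2pN/w)}.$$
*In particular, $\bar I\le(\log T)^{O(1)}$ requires $p=\Omega(\log T/\log\log T)$.*

*(iii) For stationary instances with $\kappa>0$, some policy of the form (1.2), with $O(\log T)$ nonzero coefficients per decision, has $0\le I_t\le O(\log^2T)$ on all of $\Xi$.*

Theorem 2(ii) shows that the exponent in (i) is best possible for stationary instances.

A *use* is now a pair consisting of a decision and one of its hyperplanes. For $p\ge2$, we regard every use as cancelling. For $p=1$, discard a decision's hyperplane if the decision is the same on both sides. Orient each remaining hyperplane, and give a use the sign $+1$ if the decision is the indicator of the positive side and $-1$ otherwise. Cancelling uses are then defined as in Sect. 3.2; they do not depend on the orientation. Define $n_b$ as before, with hyperplanes in place of directions.

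**Lemma 7** *For a feasible $p$-test policy with $\bar I\le D$ and $D\ge1$, inequality (3.3) holds for every admissible triple.*

*Proof* See Appendix. □

*Proof of Theorem 3* (i) Two opposite uses of a hyperplane order exactly one unit in every generic scenario. Generic scenarios approaching the minimal and maximal demands therefore give (3.1). The proof of Theorem 2(i) applies, with Lemma 7 in place of Lemma 4.

(ii) We have $R\le pNT$. Take $1/\varepsilon=\lceil70pN/w\rceil$ and $k=\lfloor2pN/w\rfloor+1$. Then $k(w-35pN\varepsilon)>pN$, so the first alternative of Lemma 5 holds with $D=\max\{1,\bar I\}$.

(iii) Let $L_0=\lceil C\log T\rceil$ for a large constant $C$. For $h=0,\dots,\lceil\log_2T\rceil$, divide time into intervals $J$ of length $2^hL_0$, and put $B_J=\sum_{t\in J}(\xi_t-l)$.

When an interval of level 0 ends, request $\mathbf 1(B_J\ge i)$ for $1\le i\le wL_0$. These rules sum to $\lfloor B_J\rfloor$.

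For an interval $J$ of level $h\ge1$ with halves $J_1,J_2$, let $\Delta$ be the least power of 3 with $\Delta\ge2^h$. During the $|J|$ periods after $J$, request at an even pace the rules $\chi(v_0),\dots,\chi(v_{\Delta-1})$, where
$$\chi(v)=\Big\lfloor\frac{B_J}\Delta+2v\Big\rfloor-\Big\lfloor\frac{B_{J_1}}\Delta+v\Big\rfloor-\Big\lfloor\frac{B_{J_2}}\Delta+v\Big\rfloor\in\{0,1\}.$$
Each has the form (1.2) with $O(1+|J|/\Delta)=O(\log T)$ terms.

As a function of $v\in[0,1]$, $\chi$ has mean $1/2$ and variation $O(1)$. By (3.4), the first $a$ rules sum to $a/2+O(\log T)$. Since $\Delta$ is odd, Hermite's identity $\sum_{r=0}^{\Delta-1}\lfloor(B+r)/\Delta\rfloor=\lfloor B\rfloor$ shows that all $\Delta$ rules sum exactly to
$$\lfloor B_J\rfloor-\lfloor B_{J_1}\rfloor-\lfloor B_{J_2}\rfloor+(\Delta-1)/2 .$$

Let $a_J(t)$ count the rules requested for $J$, and put $Q=\sum_J\lfloor a_J/2\rfloor$, summed over levels $h\ge1$. The floors from completed intervals telescope and leave $O(1)$ terms $\lfloor B_J\rfloor$ per level. At most one interval per level is in progress. Hence (a) of Lemma 6 holds with $E=\log^2T$.

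Each level $h\ge1$ makes requests at rate at most $3/L_0$. For large $C$, these rates sum to at most $\kappa$. Level 0 has rate at most $w$. Conditions (b) and (c) now follow from $\kappa\le l$ and $w+\kappa\le N-l$. □

## 5 Consequences for the inventory benchmark

The model in [6, (5.2)] also has ordering costs and up to $N$ pre-ordered lots per period. In the randomly generated instances, all lots have size $15/N$. Measured in lots, $l_t$ and $u_t$ are uniform on $[0,N/3]$ and $[2N/3,N]$, respectively.

**Corollary 1** *Fix $N$ and positive ordering and holding costs, and draw the demand bounds independently from these distributions. With probability tending to 1 as $T\to\infty$, the best attainable objective value, divided by the optimal value, is*

- *$\Theta(T)$ for (1.2) with coordinate directions and any number of breakpoints;*
- *$\Theta(\sqrt T)$ for the scalable reformulation with the best directions;*
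- *$\Theta(\sqrt T)$ for (1.3) with any $P\ge1$, and also for $P=1$ if ties are ignored;*
- *$O(1)$ for the exact reformulation of (1.2) with $O(T^2)$ basis functions.*

*Proof* Ordering costs are $O(T)$ for every policy and $\Omega(T)$ under maximal demand. By Proposition 1, the optimal value is $\Theta(T)$. The ratio of a policy is therefore $\Theta(1+\bar I)$.

For the upper bounds, make no pre-orders and use Propositions 1 and 2 and Theorem 2(ii). Ordering every lot gives the bound $O(T)$.

For the lower bounds, regard pre-orders as constant decisions in a model with $2N$ lots. The averages of $l_t$ and $u_t-l_t$ converge to $N/6$ and $2N/3$. So (1.4) holds with $\kappa=N/5$ and $w=N/2$ with probability tending to 1, and $m=2$. Also $u_t-l_t\ge N/3$ for all $t$. Apply Remark 2 and Theorems 1, 2(i) and 3(i). For the first item, note that the outer approximation is exact for coordinate directions on a box [6, Sect. 2.3]. □

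## 6 Conclusions

On the inventory benchmark of [6], replacing coordinate directions with block sums improves the scalable method by a factor of order $\sqrt T$. No choice of directions improves it by a larger order, and neither does the nonlinear structure (1.3). The remaining factor $\sqrt T$ is the cost of the outer approximation. For general stationary data, this cost has exponent $1/m$, which decreases in steps as the guaranteed demand and the spare capacity grow.

Two gaps remain. Our bounds differ by a factor $\log T$ when $m\ge3$. For fixed $p\ge2$ with ties ignored, we prove a polynomial loss but do not determine its exponent.

## 7 Appendix: Technical proofs

*Proof of Lemma 7* We place a random scenario next to many hyperplanes across which the cumulative order jumps. Unless these jumps are cancelled, they add up to a large inventory. The difficulty is that other hyperplanes may pass through the same point, and one decision may depend on several of them. Sampling sparsely makes these interactions negligible.

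**Step 1: one parameter per block.** For each block, including a final incomplete one, choose a segment in the interior of its demand box that joins points near the lower and upper corners. Parametrize it by $z_b\in[0,1]$. For generic segments, each hyperplane born in block $b$ has an equation
$$H(z)=z_b-(\text{an affine function of }z_1,\dots,z_{b-1})=0,$$
and distinct hyperplanes give distinct functions $H$. We identify hyperplanes with these functions and orient them accordingly.

Choose $\zeta_b<\zeta_b'$ in $(0,1)$ so that the demand in block $b$ rises by at least $W_b-1$ between them. Then choose very small $\delta_b>0$. We require $1$ and all the numbers $\zeta_b,\zeta'_b,\delta_b$ to be linearly independent over the countable field generated by the coefficients of the functions $H$.

A *family* $\mathcal F$ contains at most one hyperplane $H_b$ born in each block $b$. Given signs $\sigma_b=\pm1$, define $x(\mathcal F,\sigma)$ by $H_b(z)=\sigma_b\delta_b$ in blocks with a member, and by $z_b=\zeta_b$ in the others. Define $x(\mathcal F)$ in the same way with all $\delta_b=0$. The defining equations are triangular, so linear independence gives:

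- **(G1)** A hyperplane contains $x(\mathcal F)$ only if it lies in the linear span of $\mathcal F$. No hyperplane contains $x(\mathcal F,\sigma)$.
- **(G2)** Fix the first $b-1$ coordinates of $x(\mathcal F,\sigma)$. The hyperplanes born in block $b$ are crossed at distinct values of $z_b$, none equal to $\zeta_b$ or $\zeta'_b$.

There are finitely many families. For small enough $\delta_b$, we therefore also have:

- **(G3)** A hyperplane outside the span of $\mathcal F$ has the same sign at all the points $x(\mathcal F,\sigma)$. Whether a crossing in (G2) lies in $(\zeta_b,\zeta'_b)$ does not depend on $\sigma$. Changing $\sigma$ changes each $S_t$ by at most 1.

**Step 2: a random scenario.** Let $\mathcal H_b$ be the set of hyperplanes that are born in block $b$ and used in block $b$. Then $|\mathcal H_b|\le pNL$. Put $\pi=\varepsilon/(pNL)$.

Independently in each block, *select* at most one member $H_b$ of $\mathcal H_b$, each with probability $\pi$, and draw a fair sign $\sigma_b$. Go through the blocks in order, and include $H_b$ in $\mathcal F$ if it is crossed in $(\zeta_b,\zeta'_b)$, given the earlier coordinates. By (G3), $\mathcal F$ does not depend on the signs. The point $x=x(\mathcal F,\sigma)$ is a generic scenario in $\Xi$, and so is every point obtained from it by changing signs.

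For a complete block $b$, keep the earlier coordinates of $x$ and increase $z_b$ from $\zeta_b$ to $\zeta'_b$. For $H\in\mathcal H_b$, let $\Gamma_b(H)$ be the jump of $F_{bL}$ when $H$ is crossed, or 0 if it is not crossed. These jumps depend only on the random choices in earlier blocks. Feasibility at $z_b=\zeta'_b$ gives
$$\sum_{H\in\mathcal H_b}\Gamma_b(H)\ge W_b-1-I^-_b,$$
where $I_b^-$ is the inventory in period $bL$ when $z_b=\zeta_b$. With probability at least $1/2$, independently of the past, nothing is selected in block $b$. Thus $\mathbb E I^-_b\le2\,\mathbb EI_{bL}(x)$.

Let $n(H)$ count the cancelling uses of $H\in\mathcal H_b$ in blocks $b+1,\dots,b+M$. Define
$$r_b(H)=(\Gamma_b(H)-n(H))^+,\qquad \rho_b=\sum_{H\in\mathcal H_b}r_b(H).$$
Then $n_b\ge\sum_H\Gamma_b(H)-\rho_b$. Take expectations and use (3.2), Lemma 3 and $1/L\le\varepsilon$. This gives
$$\sum_{b\text{ early}}n_b\ge(w-6N\varepsilon)T-\sum_{b\text{ early}}\mathbb E\rho_b .$$
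It remains to prove that

$$\sum_{b\text{ early}}\mathbb E\rho_b\le28pN\varepsilon T. \tag{7.1}$$

**Step 3: interactions are rare.** We claim that any nonzero affine function $G$ lies in the span of the selected hyperplanes with probability at most $2\pi$. A nonzero constant never does. Otherwise, scale $G$ so that its last variable $z_b$ has coefficient 1, and use induction on $b$.

If $G$ is in the span, then by triangularity some $H_b$ is selected and has coefficient 1 in the representation of $G$. Either $H_b=G$, which has probability at most $\pi$, or the nonzero function $G-H_b$ lies in the span of the earlier selections. By independence and induction, the second event has probability at most $\varepsilon\cdot2\pi\le\pi$. This proves the claim. It also shows that a given hyperplane lies in the span without being selected with probability at most $2\varepsilon\pi$.

Call a decision *plain* if at most one of its hyperplanes is selected and all its unselected hyperplanes lie outside the span of the selected ones. Two given hyperplanes are both selected with probability at most $\pi^2$. Hence a given decision fails to be plain with probability at most

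$$2p\varepsilon\pi+p^2\pi^2\le3p\varepsilon\pi. \tag{7.2}$$

**Step 4: uncancelled jumps add up.** Fix a period $t$, lying in block $a$. Let $\mathcal B$ be the set of blocks $b\ge1$ such that
$$a-M\le b<a,\qquad H_b\in\mathcal F,\qquad\sigma_b=+1,\qquad r_b(H_b)>0 .$$
Obtain $x'$ from $x$ by reversing the signs in $\mathcal B$. Since $I_t(x')\ge0$, (G3) gives
$$I_t(x)\ge F_t(x)-F_t(x')-1 .$$

Decisions before block $a-M$ are the same at $x$ and $x'$. Let $X$ count the decisions in blocks $a-M,\dots,a$ that are not plain. Each contributes at least $-1$ to $F_t(x)-F_t(x')$. By (G3), a plain decision changes only if it uses $H_b$ for some $b\in\mathcal B$, and this $b$ is unique. Fix such a $b$.

Consider first a plain decision in block $b$ that uses $H_b$. Its other hyperplanes have the same signs at $x$, at $x'$ and at the crossing of $H_b$. Its contribution therefore equals its share of the jump $\Gamma_b(H_b)$. By (G2), decisions that do not use $H_b$ have no share in that jump. So these plain decisions contribute at least $\Gamma_b(H_b)$ minus the number of non-plain decisions in block $b$.

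The later plain decisions that use $H_b$, up to period $t$, contribute at least $-n(H_b)$. For $p\ge2$ this is immediate, since every use is cancelling. For $p=1$, each contributes the sign of its use. The running sum of signs equals $\Gamma_b(H_b)>n(H_b)$ at the end of block $b$. It therefore stays positive through block $b+M$, and every negative use in that range is cancelling.

Adding these contributions gives
$$I_t(x)\ge\sum_{b\in\mathcal B}r_b(H_b)-2X-1 .$$
The selection and the sign in block $b$ are independent of $r_b$. Moreover, a selected hyperplane with $r_b(H)>0$ is crossed and so belongs to $\mathcal F$. By (7.2), $\mathbb EX\le6pNML\varepsilon\pi$. Hence
$$\mathbb EI_t(x)\ge\frac\pi2\sum_{b=\max\{1,a-M\}}^{a-1}\mathbb E\rho_b-12pNML\varepsilon\pi-1 .$$

Now sum over $t$. Each early block appears for exactly $ML$ periods, and $\sum_tI_t(x)\le DT$. Since $D\ge1$ and $M\ge D/\varepsilon^2$,
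$$\sum_{b\text{ early}}\mathbb E\rho_b\le\frac{4DT}{\pi ML}+24pN\varepsilon T=\frac{4pNDT}{\varepsilon M}+24pN\varepsilon T\le28pN\varepsilon T .$$
This is (7.1). □
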